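\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\tnu}{\tilde{\boldsymbol{\nu}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{A Direct Proof of Practical Local Stability\\ for the Feedback-based Safe Gradient Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the theorem of Colot, Chen, Corn\'elusse, Cort\'es, and Dall'Anese on practical local exponential stability of a safe gradient flow for AC optimal power flow (OPF). We prove it with one inner product and one scalar comparison, without constructing a Lyapunov matrix. The argument also removes the overshoot factor, and it improves the error gain, the admissible errors, and the set of initial conditions. The original proof treats the Jacobian of the flow at the optimizer as negative definite. Accordingly, we take the two spectral constants in the theorem from the quadratic form of that Jacobian; they are given by its extreme eigenvalues when it is symmetric. The distinction matters: we show by example that the original bound is false if eigenvalues are used for a nonsymmetric Jacobian. After one rescaling, the same proof gives a bound with explicit modified constants whenever the eigenvalues are negative.
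\end{abstract}

\section{Introduction}

This work concerns the stability analysis of real-time controllers for distributed energy resources (DERs). In~\cite{colot}, the setpoints of the DERs follow a safe gradient flow (SGF), whose velocity solves a quadratic program (QP) built from measured voltages and an approximate network Jacobian. The main result there, \cite[Theorem~III.6]{colot}, states that setpoints starting near a regular local optimizer of the OPF problem approach it exponentially fast, up to a residual proportional to the errors. We seek a short, self-contained proof of this result with its explicit constants.

\emph{Prior work}. The SGF is due to Allibhoy and Cort\'es~\cite{allibhoy}, who computed its Jacobian at a regular optimizer and proved local exponential stability. For equality constraints, the flow goes back to Tanabe~\cite{tanabe}. Explicit stability regions were obtained in~\cite{chen} from a converse Lyapunov matrix. The proof in~\cite{colot}, which is the only earlier proof of the theorem known to us, follows the same route. It imports stability of the linearization from~\cite{allibhoy} and Lipschitz continuity of the QP solution from~\cite{liu}. It then constructs and bounds the Lyapunov matrix, differentiates the associated quadratic form, takes a square root, applies a comparison lemma, and converts back to the Euclidean norm. Later work treats neural approximations of the flow~\cite{ajeyemi} and matrix constraints~\cite{gao}.

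Our tools are classical. Differentiating the norm of the error is the logarithmic-norm method of Dahlquist and Lozinskii; see~\cite{soderlind}, and see~\cite{davydov} for systems with inputs. Contraction of safe flows for strongly monotone problems with polyhedral constraints is studied in~\cite{monotone}. Rescaling a triangular matrix to shrink its off-diagonal part is also a standard device.

\emph{Contributions}. Relative to these works, we offer the following.

\noindent\emph{(c1)} We prove the theorem of~\cite{colot}, with its constants taken from the quadratic form of the negative definite Jacobian, and we sharpen it (Theorem~\ref{thm:main}). The distance to the optimizer satisfies a scalar Riccati inequality, and the sharpened bound satisfies the reverse inequality. Comparing the two is the whole proof.

\noindent\emph{(c2)} We show that the statement is false in general if its constants are read as eigenvalues of a nonsymmetric Jacobian (Section~\ref{sec:example}). Corollary~\ref{cor:spectral} gives a replacement whenever these eigenvalues are negative.

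\noindent\emph{(c3)} We use no lemma of~\cite{colot} and no theorem of~\cite{allibhoy,liu}. The main proof needs only the definitions of the constants in the statement. For completeness, Lemmas~\ref{lem:lip} and~\ref{lem:jac} give short proofs of the known facts that produce these constants; for the quadratic remainder we assume Lipschitz second derivatives.

\section{Problem formulation}

\emph{Notation}. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\cB(\bu,r)$ for an open ball, and $J_h$ for the Jacobian of a map $h$. Vector inequalities hold entrywise. If $A$ has independent rows, then $A^\dagger:=A^\top(AA^\top)^{-1}$. Terms indexed by an empty set are zero.

\subsection{Distribution system model}

The vector $\bu\in\R^{2G}$ lists the active and reactive powers of $G$ DERs. The loads are fixed and omitted from the notation. On the high-voltage branch of the power flow equations, the voltage magnitudes at $M$ monitored nodes are a function $H(\bu)\in\R^M$. Only the smoothness of $H$ will matter.

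\subsection{OPF for voltage regulation}

Given costs $C_p$ and $C_v$, voltage limits $\underline V$ and $\bar V$, and device limits $\ell(\bu)\le0$, the OPF problem is
\begin{equation}\label{eq:opf}
\begin{aligned}
\min_{\bu}\quad & f(\bu):=C_p(\bu)+C_v(H(\bu))\\
\text{s.t.}\quad & \underline V\mathbf 1\le H(\bu)\le\bar V\mathbf 1,\qquad \ell(\bu)\le 0 .
\end{aligned}
\end{equation}
We abbreviate the constraints as $g(\bu)\le0$, where $g:=(\underline V\mathbf 1-H,\,H-\bar V\mathbf 1,\,\ell)$. Fix a local minimizer $\bu^*$ that is an isolated Karush--Kuhn--Tucker (KKT) point, and let $\cA$ index the constraints active at $\bu^*$. All four assumptions below come from~\cite{colot}, where the smoothness of $\ell$ is left implicit.

\begin{assumption}[Smoothness]\label{as:smooth}
The maps $C_p$, $C_v\circ H$, $H$, and $\ell$ are $C^2$ on $\cB(\bu^*,r_1)$, and $\nabla C_v$ is locally Lipschitz.
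\end{assumption}

\begin{assumption}[Regular optimizer]\label{as:opt}
The rows of $J_{g_\cA}(\bu^*)$ are independent, and the corresponding multiplier vector $\bmu$ has positive entries. At $\bu^*$, the Hessian of $C_p$ is positive definite, and those of $C_v\circ H$ and of each $H_i$ are positive semidefinite.
\end{assumption}

\section{Safe OPF pursuit}

\subsection{Feedback-based algorithm}

Fix gains $\beta,\eta>0$. For a Jacobian error $\Omega$ and a measurement error $\be$, put $J:=J_H(\bu)+\Omega$ and $\tnu:=H(\bu)+\be$. Let $\bar F(\bu,\Omega,\be)$ be the solution of
\begin{equation}\label{eq:qp}
\begin{aligned}
\min_{\bth}\quad&\|\bth+\nabla C_p(\bu)+J^\top\nabla C_v(\tnu)\|^2\\
\text{s.t.}\quad&\beta(\underline V\mathbf 1-\tnu)\le J\bth\le\beta(\bar V\mathbf 1-\tnu),\\
&J_\ell(\bu)\bth\le-\beta\ell(\bu).
\end{aligned}
\end{equation}
The feedback-based SGF is
\begin{equation}\label{eq:flow}
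\dot\bu(t)=\eta\bar F(\bu(t),\Omega(t),\be(t)).
\end{equation}
In~\cite{colot}, $\Omega(t)=J_{\hat H}-J_H(\bu(t))$ for a linear model $\hat H$. A trajectory is a locally absolutely continuous function that satisfies~\eqref{eq:flow} almost everywhere. We write $F(\bu):=\bar F(\bu,0,0)$ for the error-free field.

\subsection{Stability analysis}

\begin{assumption}[Bounded errors]\label{as:err}
For all $t$, we have $\Omega(t)\in\mathcal E_J:=\{\Omega:\|\Omega\|\le E_J\}$ and $\be(t)\in\mathcal E_M:=\{\be:\|\be\|\le E_M\}$.
\end{assumption}

\begin{assumption}[Regular QP]\label{as:qp}
For every parameter in $\cB(\bu^*,r_1)\times\mathcal E_J\times\mathcal E_M$, problem~\eqref{eq:qp} is feasible. Its solution satisfies the Mangasarian--Fromovitz constraint qualification (MFCQ) and the constant-rank condition: every set of active constraint rows keeps its rank at nearby parameters.
\end{assumption}

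Two lemmas explain where the constants of the theorem come from. The first is a special case of results in~\cite{liu,ralph}, and the Jacobian in the second was computed in~\cite{allibhoy}. They are proved in Appendices~\ref{ap:lip} and~\ref{ap:jac}.

\begin{lemma}[Lipschitz continuity]\label{lem:lip}
Under Assumptions~\ref{as:smooth} and~\ref{as:qp}, $\bar F$ is Lipschitz on $\cB(\bu^*,r')\times\mathcal E_J\times\mathcal E_M$ for every $r'<r_1$.
\end{lemma}

Let $\Lambda:=f+\bmu^\top g_\cA$ and $Q:=\nabla^2\Lambda(\bu^*)$. Let $\Pi$ be the orthogonal projector onto $\cT:=\ker J_{g_\cA}(\bu^*)$.

\begin{lemma}[Linearization]\label{lem:jac}
Under Assumptions~\ref{as:smooth} and~\ref{as:opt}, $F(\bu^*+\bx)=E\bx+o(\|\bx\|)$, where
\begin{equation}\label{eq:E}
E=-\Pi Q-\beta(I-\Pi).
\end{equation}
The remainder is $O(\|\bx\|^2)$ if $\nabla^2\Lambda$ is Lipschitz near $\bu^*$.
\end{lemma}

As in~\cite{colot}, the theorem is stated in terms of the following given constants. First, $L,r_2>0$ are such that, with $r:=\min\{r_1,r_2\}$,
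\begin{equation}\label{eq:L}
\|F(\bu^*+\bx)-E\bx\|\le L\|\bx\|^2\quad\text{for }\|\bx\|<r .
\end{equation}
Second, $\ell_{F_J}$ and $\ell_{F_v}$ are Lipschitz constants of $\bar F$ in $\Omega$ and in $\be$ on $\cB(\bu^*,r)\times\mathcal E_J\times\mathcal E_M$. On this set, therefore,
\begin{equation}\label{eq:delta}
\|\bar F(\bu,\Omega,\be)-F(\bu)\|\le\delta:=\ell_{F_J}E_J+\ell_{F_v}E_M .
\end{equation}
By the lemmas, all these constants exist if $\nabla^2\Lambda$ is Lipschitz near $\bu^*$ and $r_2$ is small enough. Third, $-e_1$ and $-e_2$ are the maximum and minimum of $\bx^\top E\bx$ on the unit sphere, so that
\begin{equation}\label{eq:e}
-e_2\|\bx\|^2\le\bx^\top E\bx\le-e_1\|\bx\|^2 .
\end{equation}
Finally, $s_{\min}:=\max\{0,1-rL/e_1\}$.

\begin{theorem}[Practical local exponential stability]\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:qp} hold, with constants as in \eqref{eq:L}--\eqref{eq:e} and $e_1>0$. Let $\bu(t)$, $t\ge t_0$, be a trajectory of~\eqref{eq:flow}, and let $s\in(s_{\min},1]$. Write
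\[
\rho(t):=\|\bu(t)-\bu^*\|,\qquad \psi(t):=e^{-e_1\eta s(t-t_0)} .
\]

\noindent(i) If $L\delta\le e_1^2s(1-s)$ and $\rho(t_0)\le e_1(1-s)/L$, then for all $t\ge t_0$,
\begin{equation}\label{eq:sharp}
\rho(t)\le\psi(t)\rho(t_0)+\frac{\delta}{se_1}\big(1-\psi(t)\big).
\end{equation}

\noindent(ii) In particular, if $e_1^{-3}e_2L\delta<s-s^2$ and $\rho(t_0)\le\sqrt{e_1/e_2}\;e_1(1-s)/L$, then for all $t\ge t_0$,
\begin{equation}\label{eq:orig}
\rho(t)\le\sqrt{\frac{e_2}{e_1}}\,\psi(t)\rho(t_0)+\frac{e_2\delta}{se_1^2}\big(1-\psi(t)\big).
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{ap:main}, uses only \eqref{eq:L}--\eqref{eq:e}. Part~(ii) is \cite[Theorem~III.6]{colot}. Part~(i) improves the overshoot and the initial radius by the factor $\sqrt{e_2/e_1}$. It improves the residual and the admissible error level by the factor $e_2/e_1$. For $\delta=0$ it gives exponential convergence to $\bu^*$.

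\begin{remark}[The constants $e_1$ and $e_2$]\label{rem:e}
In~\cite{colot}, $E$ is called negative definite, and the constants are written $e_1=-\lambda_{\max}(E)$ and $e_2=-\lambda_{\min}(E)$. This agrees with~\eqref{eq:e} when $E$ is symmetric, but~\eqref{eq:E} need not be symmetric. The proof there rests on the estimate
\begin{equation}\label{eq:P}
\frac{I}{2e_2}\preceq P:=\int_0^\infty e^{E^\top t}e^{Et}\,dt\preceq\frac{I}{2e_1}.
\end{equation}
This is valid under~\eqref{eq:e} with $e_1>0$. With the eigenvalues of a nonsymmetric $E$, both~\eqref{eq:P} and the conclusion~\eqref{eq:orig} can fail, as Section~\ref{sec:example} shows. We therefore do not claim~\eqref{eq:orig} under that reading. Positivity of $e_1$ is implicit in the original statement: otherwise its expressions are undefined or its set of initial conditions is empty.
\end{remark}

\subsection{Extension to indefinite Jacobians}

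In orthonormal coordinates adapted to $\cT\oplus\cT^\perp$, formula~\eqref{eq:E} becomes
\begin{equation}\label{eq:block}
E=\begin{bmatrix}-Q_\cT&-W\\0&-\beta I\end{bmatrix},
\end{equation}
where $[\,Q_\cT\ \ W\,]$ is the first block row of $Q$. Since $Q_\cT$ is symmetric, the eigenvalues of $E$ are real. Let $-\sigma$ be the largest one, and put $\gamma:=\|W\|=\|E-E^\top\|$.

At a local minimizer with independent active gradients and positive multipliers, the second-order necessary condition states that $Q_\cT\succeq0$ \cite[Theorem~12.5]{nocedal}. Hence $\sigma\ge0$. The eigenvalue reading of~\eqref{eq:orig} divides by $\sigma$, so the next result covers every instance in which that reading is defined. By Assumption~\ref{as:opt}, $\sigma>0$ holds, for example, when all active constraints have positive semidefinite Hessians at $\bu^*$.

\begin{corollary}[Bound in terms of eigenvalues]\label{cor:spectral}
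Let Assumptions~\ref{as:smooth}--\ref{as:qp} hold, with constants as in \eqref{eq:L}--\eqref{eq:delta} and $\sigma>0$. Choose $\kappa\ge1$ and $s\in(0,1)$ such that
\[
a:=\sigma-\frac{\gamma}{2\kappa}>0,\qquad R:=\frac{a(1-s)}{\kappa L}<r .
\]
If $\kappa\delta\le saR$, then every trajectory of~\eqref{eq:flow} with $\kappa\rho(t_0)\le R$ satisfies, for all $t\ge t_0$,
\[
\rho(t)\le\kappa e^{-a\eta s(t-t_0)}\rho(t_0)+\frac{\kappa\delta}{sa}\big(1-e^{-a\eta s(t-t_0)}\big).
\]
\end{corollary}

The proof is in Appendix~\ref{ap:cor}. Taking $\kappa$ large and $s$ near $1$ brings the rate arbitrarily close to $\eta\sigma$, for correspondingly small errors and initial distances. If $E$ is symmetric, the choice $\kappa=1$ gives~\eqref{eq:sharp} again.

\section{An illustrative example}\label{sec:example}

We now show that~\eqref{eq:orig} can fail if $-e_1$ and $-e_2$ are taken to be the extreme eigenvalues of $E$.

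\subsection{Setup}

Connect two nodes to the substation by separate short lines. Place one DER at the first node and monitor the second. The substation voltage is fixed, so $H$ is constant; let its value lie strictly between the voltage limits. Take $\hat H=H$, $E_J=E_M=0$, $C_v=0$, and $\beta=\eta=1$. Let $\ell$ consist of the four affine constraints defining $\mathcal U:=[-1,1]\times[0,1]$. For $k\in\{1,4\}$, let
\[
C_p(p,q):=\tfrac12(p+kq)^2+\tfrac12q^2+q .
\]
This cost is strongly convex, and the unique KKT point is $\bu^*=0$. Only $q\ge0$ is active there, with multiplier $1$. The QP is strictly feasible and has constant constraint rows. Thus all the assumptions hold.

\subsection{Results}

The QP gives $F(\bu)=\operatorname{proj}_{\mathcal U}(\bu-\nabla C_p(\bu))-\bu$, where
\[
\bu-\nabla C_p(\bu)=\big(-kq,\,-1-k(p+kq)\big).
\]
For $\|\bu\|<1/17$, the projection of this point is $(-kq,0)$. On that ball, therefore,
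\[
F(\bu)=E\bu,\qquad E=\begin{bmatrix}-1&-k\\0&-1\end{bmatrix},
\]
and we may take $r=1/17$ and $L=17$.

The eigenvalue reading gives $e_1=e_2=1$ and $s_{\min}=0$. With $t_0=0$, the bound~\eqref{eq:orig} would then say that $\rho(1)\le e^{-s}\rho(0)$ for each $s\in(0,1)$ and all sufficiently small $\rho(0)$. However, for small $\varepsilon>0$, the trajectory from the feasible point $(0,\varepsilon)$ is $\bu(t)=\varepsilon e^{-t}(-kt,1)$. Hence
\[
\rho(1)=e^{-1}\sqrt{1+k^2}\,\rho(0).
\]
For $k=4$, this exceeds $1.5\,\rho(0)$, so the bound fails for every $s\in(0,1)$. For $k=1$, it fails at $s=3/4$ because $\sqrt2>e^{1/4}$, even though $E$ is negative definite. In both cases~\eqref{eq:P} would force $P=I/2$, whereas $P_{12}=-k/4$.

Our results cover both instances. For $k=1$, Theorem~\ref{thm:main} applies with $e_1=1/2$ and $e_2=3/2$. For $k=4$, Corollary~\ref{cor:spectral} applies with $\kappa=4$ and $a=1/2$.

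\section{Conclusions}

When the Jacobian at the optimizer is negative definite, practical local exponential stability of the feedback-based SGF follows from a scalar comparison for the Euclidean distance. In terms of the quadratic form of the Jacobian, the resulting constants are at least as good as those of~\cite{colot}. If the Jacobian only has negative eigenvalues, the same comparison applies after the directions normal to the active constraints are rescaled.

\appendix

\subsection{Proof of Theorem~\ref{thm:main}}\label{ap:main}

(i) Put $\bx:=\bu-\bu^*$ and $R:=e_1(1-s)/L$. Since $s>s_{\min}$, we have $R<r$. Let $[t_0,t_1)$ be the maximal interval starting at $t_0$ on which $\rho<r$. Almost everywhere on it, \eqref{eq:L} and~\eqref{eq:delta} give
\begin{equation}\label{eq:pert}
\dot\bx=\eta(E\bx+\bd),\qquad\|\bd\|\le L\rho^2+\delta .
\end{equation}
Taking the inner product with $\bx/\rho$ and using~\eqref{eq:e}, we obtain
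\begin{equation}\label{eq:sub}
\dot\rho\le\eta(\delta-e_1\rho+L\rho^2).
\end{equation}
This also holds almost everywhere on $\{\rho=0\}$, since $\rho$ is locally absolutely continuous and its derivative vanishes at an interior minimum.

Let $w(t)$ be the right-hand side of~\eqref{eq:sharp}. It is a convex combination of $\rho(t_0)$ and $\delta/(se_1)$, both of which lie in $[0,R]$ by hypothesis. Hence $Lw^2\le(1-s)e_1w$, and
\begin{equation}\label{eq:super}
\dot w=\eta(\delta-se_1w)\ge\eta(\delta-e_1w+Lw^2).
\end{equation}
Subtracting~\eqref{eq:super} from~\eqref{eq:sub} gives $\dot\rho-\dot w\le2\eta Lr(\rho-w)$ almost everywhere on $\{\rho>w\}$. So $e^{-2\eta Lrt}(\rho-w)$ is nonincreasing on any interval where it is positive. It vanishes at $t_0$, and therefore it is never positive. Thus $\rho\le w\le R<r$ on $[t_0,t_1)$. By continuity $t_1=\infty$, which proves~\eqref{eq:sharp}.

(ii) Since $e_2\ge e_1>0$, the hypotheses of~(ii) imply those of~(i), and each term on the right of~\eqref{eq:sharp} is at most the corresponding term of~\eqref{eq:orig}. \hfill$\Box$

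\subsection{Proof of Corollary~\ref{cor:spectral}}\label{ap:cor}

Let $D:=\Pi+\kappa(I-\Pi)$ and $\bz:=D\bx$, so that $\|\bx\|\le\|\bz\|\le\kappa\|\bx\|$. The matrix $DED^{-1}$ is~\eqref{eq:block} with $W$ replaced by $W/\kappa$. Writing $\bz=(\bz_1,\bz_2)$ in the same coordinates, we get
\[
\bz^\top DED^{-1}\bz\le-\sigma\|\bz\|^2+\frac\gamma\kappa\|\bz_1\|\|\bz_2\|\le-a\|\bz\|^2 .
\]
While $\|\bz\|<r$, equation~\eqref{eq:pert} gives $\dot\bz=\eta(DED^{-1}\bz+D\bd)$ with $\|D\bd\|\le\kappa L\|\bz\|^2+\kappa\delta$. The proof of part~(i) therefore applies to $\|\bz\|$, with $(a,\kappa L,\kappa\delta)$ in place of $(e_1,L,\delta)$. The claim follows from $\rho(t)\le\|\bz(t)\|$ and $\|\bz(t_0)\|\le\kappa\rho(t_0)$. \hfill$\Box$

\subsection{Proof of Lemma~\ref{lem:lip}}\label{ap:lip}

We specialize the continuous-selection idea of~\cite{liu,ralph}. Write $\xi:=(\bu,\Omega,\be)$. Problem~\eqref{eq:qp} minimizes $\|\bth+c\|^2$ subject to $A\bth\le b$, where $A,b,c$ are locally Lipschitz in $\xi$. For a set $B$ of independent rows, the equations $\bth+c+A_B^\top y=0$ and $A_B\bth=b_B$ have the unique solution
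\begin{equation}\label{eq:piece}
\begin{aligned}
y_B&=-(A_BA_B^\top)^{-1}(b_B+A_Bc),\\
\bth_B&=-c+A_B^\dagger(b_B+A_Bc).
\end{aligned}
\end{equation}

Fix $\xi_0$. By MFCQ, there are strictly feasible points arbitrarily close to $\bar F(\xi_0)$, and each remains feasible for $\xi$ near $\xi_0$. Hence $\bar F(\xi)$ stays bounded as $\xi\to\xi_0$, and each of its limit points is feasible and optimal at $\xi_0$. The minimizer is unique, so $\bar F$ is continuous.

By the KKT conditions and Carath\'eodory's theorem, $-\bar F(\xi)-c(\xi)$ is a nonnegative combination of a set $B$ of independent active rows. Thus $\bar F(\xi)=\bth_B(\xi)$. If $\xi$ is close to $\xi_0$, these rows are active at $\xi_0$ by continuity, and independent at $\xi_0$ by the constant-rank condition. On a small convex neighborhood of $\xi_0$ in the parameter set, $\bar F$ therefore agrees at each point with one of finitely many maps $\bth_B$, which have a common Lipschitz constant $K$ there.

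If $\bth_B\ne\bar F$ at a point $\xi$ of this neighborhood, the same is true near $\xi$. So for every $\xi'$ close enough to $\xi$, some $\bth_B$ agrees with $\bar F$ at both points, and $\|\bar F(\xi')-\bar F(\xi)\|\le K\|\xi'-\xi\|$. This inequality extends to the two ends of any segment in the neighborhood. Indeed, the points of the segment that satisfy it relative to the first end form a closed set. By the local inequality, the last point of this set must be the other end. Hence $\bar F$ is locally Lipschitz, and so it is Lipschitz on the compact set $\overline{\cB(\bu^*,r')}\times\mathcal E_J\times\mathcal E_M$. \hfill$\Box$

\subsection{Proof of Lemma~\ref{lem:jac}}\label{ap:jac}

Without errors, $c=\nabla f$, $A=J_g$, and $b=-\beta g$. Use~\eqref{eq:piece} with $B=\cA$. At $\bu^*$, it gives $y_\cA=\bmu>0$ and $\bth_\cA=0$, and $\bth_\cA$ satisfies the remaining constraints strictly. These strict inequalities persist for $\bu$ near $\bu^*$. There, $\bth_\cA$ satisfies the KKT conditions of the convex QP, and so it equals $F(\bu)$.

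The matrix $I-A_\cA^\dagger A_\cA$ annihilates $\nabla\Lambda-\nabla f=A_\cA^\top\bmu$. Consequently, near $\bu^*$,
\[
F=-(I-A_\cA^\dagger A_\cA)\nabla\Lambda-\beta A_\cA^\dagger g_\cA .
\]
At $\bu=\bu^*+\bx$, the two matrix factors differ from their values at $\bu^*$ by $O(\|\bx\|)$, while
\[
\nabla\Lambda=Q\bx+o(\|\bx\|),\qquad g_\cA=A_\cA(\bu^*)\bx+O(\|\bx\|^2).
\]
Since $A_\cA^\dagger A_\cA=I-\Pi$ at $\bu^*$, substitution gives~\eqref{eq:E}. If $\nabla^2\Lambda$ is Lipschitz near $\bu^*$, the term $o(\|\bx\|)$ is $O(\|\bx\|^2)$. \hfill$\Box$

\end{document}
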